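# ROW PROJECTION AND MARCHING METHODS FOR THREE DIMENSIONAL NONSYMMETRIC GRID SYSTEMS IN LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers using $O(N)$ storage are studied for nonsingular nearest neighbor systems on a cubic grid of $N$ points. No symmetry, definiteness, or smoothness is assumed, but a bound $\kappa$ on the condition number is supplied. If row projections are computed from sparse Cholesky factors of total size $O(N)$, no choice of block rows improves the worst case condition number of the normal equations by more than a constant factor.

The factors are then replaced by marching along a small artificial coupling. In exact arithmetic, the resulting conjugate gradient accelerated Cimmino method reaches relative error $\delta$ in $O(N\kappa^{2/3}\log(2/\delta))$ operations when $\kappa\le N^{3/4}$. This method is not numerically stable.

A second algorithm, which uses randomization and fast matrix multiplication, works in finite precision. For integer systems whose entries, inverse norm, and reciprocal tolerance are polynomially bounded, it takes an expected $O(N^{1.861})$ bit operations and $O(N\log N)$ bits of storage.

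**Key Words.** nonsymmetric linear systems, row projection, Cimmino, marching, linear storage, bit complexity

**1. Introduction.** Let $N=n^3$, and index the rows and columns of a real matrix $A$ by the points of $\{0,\dots,n-1\}^3$. Call $A$ a *grid matrix* if $a_{pq}=0$ whenever $\|p-q\|_\infty>1$. Seven point and 27-point difference operators with arbitrary coefficients are of this form. The solvers that are guaranteed to work for a nonsingular grid system $Ax=b$, wherever its eigenvalues lie, fall into three groups.

The first group applies the conjugate gradient (CG) method to the normal equations. It needs $O(N)$ storage and $O(N\kappa)$ operations for each digit of accuracy, where $\kappa$ bounds the condition number $\operatorname{cond}(A)$. In exact arithmetic it terminates after $O(N^2)$ operations. For general matrices accessible only through matrix-vector products, the linear dependence on $\kappa$ cannot be improved [4].

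The second group uses elimination. Nested dissection [7, 11] takes $O(N^2)$ operations, or $O(N^{2\omega/3})$ if matrices of order $k$ are multiplied in $O(k^\omega)$ operations. Its largest dense block alone occupies on the order of $N^{4/3}$ words.

The third group controls precision by working with integers. Liu, Nguyen, and Yang [12] solve sparse integer systems in linear storage with $\tilde O(N^3)$ bit operations, where $\tilde O$ suppresses powers of $\log N$. For polynomially conditioned sparse systems, Kelner [9] recently obtained $\tilde O(N^2)$ bit operations, improving on the block Krylov approach of Peng and Vempala [15].

Bramley and Sameh [3] sought a solver for seven point systems that places no restriction on the spectrum, uses $O(N)$ storage, and escapes the conditioning of the normal equations. They proposed row projection (RP) methods. Choose sets $S_1,\dots,S_m$ covering the grid, let $A_i^T$ consist of the rows of $A$ indexed by $S_i$, and put $P_i=A_i(A_i^TA_i)^{-1}A_i^T$. Their Cimmino and Kaczmarz methods apply CG to the matrices

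$$
\sum_{i=1}^m P_i \qquad\text{and}\qquad I-Q,\quad\text{where } Q=Q_u^TQ_u,\quad Q_u=(I-P_m)\cdots(I-P_1). \tag{1}
$$

Their third method, V-RP, removes the first block of unknowns explicitly. The projections are computed from Cholesky factors, and the block rows are built from grid lines so that these factors stay small. Their experiments leave open whether a solver of this kind can be asymptotically faster than the normal equations on every grid matrix.

This paper gives one negative and two positive answers. Section 2 shows that Cholesky factors of size $O(N)$ improve the worst case condition number by at most a constant factor. Section 3 dispenses with the factors. With $O(N)$ storage, exact arithmetic, and no fast matrix multiplication, it lowers the cost per digit from $N\kappa$ to $N\kappa^{2/3}$ for $\kappa\le N^{3/4}$, and to $N\kappa^{8/11}$ for every $\kappa$. Section 4 obtains a subquadratic bound in finite precision, still in $O(N)$ words, for polynomially conditioned systems with polynomially bounded integer data.

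Table 1 compares the bounds. We know of no earlier solver for all three dimensional grid matrices whose exponent of $\kappa$ is less than one throughout the range of $\kappa$, and of none that combines subquadratic bit complexity with linear storage. The smaller exponent of $\kappa$ is proved in exact arithmetic only.

| Method | Operations counted | Cost | Storage in words |
|---|---|---|---|
| CG on normal equations | arithmetic | $N\min(\kappa,N)$ | $N$ |
| Nested dissection | arithmetic | $N^{2\omega/3}$ | $N^{4/3}$ |
| Corollary 3.4, $\kappa\le N^{3/4}$ | arithmetic | $N\kappa^{2/3}$ | $N$ |
| Theorem 3.5 | arithmetic | $N^{5/3}$ | $N$ |
| Liu, Nguyen, Yang | bit | $N^3$ | $N$ |
| Kelner, $\kappa=N^{O(1)}$ | bit | $N^2$ | not compared |
| Theorem 4.4, $\kappa=N^{O(1)}$ | bit | $N^{1.861}$ | $N$ |

TABLE 1. *Bounds for Grid Matrices, with Logarithmic Factors Omitted from the Cost*

Unmarked norms are Euclidean, and distances between grid points are measured in the maximum norm. In exact arithmetic, the four field operations and comparisons have unit cost, and a real number occupies one word. In Section 4 a word has $O(\log N)$ bits.

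**2. Row Partitionings with Cholesky Factors.** Suppose that each $A_i^TA_i$ is factored by sparse Cholesky elimination, in any order. Let $W$ be the total number of positions in the symbolic factors, diagonals included. Both the storage and the work per iteration are then at least $W$. The sets $S_i$ may overlap. Their mean multiplicity $\rho=\sum_i|S_i|/N$ satisfies $1\le\rho\le W/N$.

THEOREM 2.1. *There is an absolute constant $c_0>0$ with the following property. For every odd $n\ge3$ and every $\kappa\ge1$ there is a seven point matrix $A$ with $\kappa\le\operatorname{cond}(A)\le7\kappa$ such that every choice of block rows and elimination orders with $W\le c_0N^{4/3}$ satisfies*

$$
\operatorname{cond}\Big(\sum_iP_i\Big)\ge c_0\Big(\frac{\kappa N}{W}\Big)^2,\qquad
\operatorname{cond}(I-Q)\ge \frac{c_0}{\rho}\Big(\frac{\kappa N}{W}\Big)^2 .
$$

*Proof.* Let $(C_ku)(p)=u(p+e_k)-u(p-e_k)$, with $u=0$ outside the grid. Take the staggered difference operator [17]

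$$
A=\kappa^{-1}I+C_1+(-1)^{p_1}C_2+(-1)^{p_1+p_2}C_3 .
$$

The last three terms are skew-symmetric and anticommute, so

$$
AA^T=\kappa^{-2}I+\sum_kC_k^TC_k. \tag{2}
$$

Let $\Lambda$ be the set of points with all coordinates even, regarded as a grid graph of side $(n+1)/2$. Its indicator vector $y$ satisfies $C_ky=0$ for each $k$. The smallest singular value of $A$ is therefore $1/\kappa$, and the largest lies between 1 and 7.

Set $r=\lceil 147456\,W/N\rceil$. If $c_0$ is small enough, then $r\le(n+1)/2$, and $\Lambda$ contains at least $N/(64r^3)$ disjoint cubes of $r^3$ vertices. Call one of them *light* if at most $r^4/1152$ of the $W$ stored positions have both indices in it. At least $N/(128r^3)$ of the cubes are light.

For a subset $U$ of one of these cubes $B$, let $\partial U$ be the set of edges joining $U$ to $B\setminus U$. Join each ordered pair of vertices of $B$ by the path that changes the three coordinates in turn. A directed edge lies on at most $r^4/4$ such paths, so

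$$
|\partial U|\ge 4|U|\,|B\setminus U|/r^4. \tag{3}
$$

We claim that

$$
|\partial U|\ge |U|/(2r)\qquad\text{if $B$ is light and } U\subseteq S_i\cap B. \tag{4}
$$

For $|U|\le3r^3/4$ this follows from (3). Suppose that $U$ is larger. The filled graph of $A_i^TA_i$ induces a chordal graph on $U$, which contains all edges of $\Lambda$ within $U$. Every chordal graph has a clique whose removal leaves no component with more than half of the vertices [8]. Let $X$ be such a clique. Since $B$ is light, $|X|\le r^2/24$.

Some union $U'$ of the remaining components has between $r^3/4$ and $3r^3/4$ vertices. By (3),

$$
3r^2/4\le|\partial U'|\le|\partial U|+6|X| .
$$

Thus $|\partial U|\ge r^2/2$, which proves (4).

Let $C=\sum_iP_i$, $x=A^Ty$, and $x_i=P_iC^{-1}x$. Then $x_i=A^Ty_i$ for a vector $y_i$ supported on $S_i$, and $\sum_iy_i=y$. Also

$$
\sum_i\|x_i\|^2=x^TC^{-1}x\le \frac{N}{\kappa^2\lambda_{\min}(C)}. \tag{5}
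$$

Apply (4) to the sets $\{p\in B:|y_i(p)|>t\}$, integrate over $t>0$, and sum over $i$ and the light cubes. Since $\sum_i|y_i|\ge1$ on $\Lambda$, this gives

$$
\sum_i\ \sum_{\text{edges }pq\text{ of }\Lambda}|y_i(p)-y_i(q)|\ge \frac{N}{256\,r}.
$$

At most $6\rho N$ terms of this sum are nonzero. The Cauchy–Schwarz inequality and (2) yield

$$
\sum_i\|x_i\|^2\ge \frac{N}{6\cdot256^2\rho r^2}.
$$

Hence $\lambda_{\min}(C)=O(\rho r^2/\kappa^2)$ by (5). Since $\lambda_{\max}(C)\ge\operatorname{tr}(C)/N=\rho$ and $r=O(W/N)$, the first bound follows.

The second uses a standard comparison, which appears for example in [6]. For a vector $v_0$, let $g_i=P_iv_{i-1}$ and $v_i=v_{i-1}-g_i$. Then $E=v_0^T(I-Q)v_0=\sum_i\|g_i\|^2$ satisfies

$$
E\le2v_0^T(v_0-v_m)=2\sum_i(P_iv_0)^Tg_i\le2(v_0^TCv_0)^{1/2}E^{1/2}.
$$

Thus $I-Q\preceq4C$. Finally, $Q$ is singular, so $\lambda_{\max}(I-Q)=1$. $\square$

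For $W=O(N)$, both matrices in (1) have condition number at least a constant times $\kappa^2$. For larger $W$, the usual work estimate $W\sqrt{\operatorname{cond}(C)}$ of the Cimmino method remains at least a constant times $N\kappa$ until the storage reaches that of nested dissection. Improving this estimate requires a different way of computing the projections.

**3. A Row Projection Method without Fill.** Throughout this section $A$ is a grid matrix, scaled so that

$$
\|A\|\le1,\qquad \|A^{-1}\|\le\kappa, \tag{6}
$$

with $\kappa$ given. Write $x^*=A^{-1}b$, and let $0<\delta\le1$.

**3.1. The Row Partitioning.** The lines used in [3] are thickened into overlapping tubes. Fix an integer $s\ge2$. For $i=1,2,3$ define the walls

$$
V_i=\{p\in\mathbb Z^3:\ p_1\text{ or }p_2\text{ is congruent to } is \text{ or } is+1 \text{ modulo } 3s\},
$$

and let $S_i$ consist of the grid points outside $V_i$. Each $S_i$ is a union of tubes parallel to the third axis, with fewer than $9s^2$ points in a cross section. Distinct tubes of $S_i$ are at distance at least 3, so their rows are orthogonal.

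The next estimate uses the partition of unity argument of overlapping Schwarz theory [18]. A related analysis of overlap for general positive definite matrices is given in [16].

THEOREM 3.1. *Under (6), the sets $S_1,S_2,S_3$ cover the grid and*

$$
\tfrac13(1+432\kappa/s)^{-2}I\preceq P_1+P_2+P_3\preceq3I.
$$

*Proof.* Let $d_i(p)$ be the distance from $p$ to $V_i$, and let $d=d_1+d_2+d_3$. In each of the first two coordinates, at most one family of walls is closer to $p$ than $(s-1)/2$. One family is therefore at least this far away in both, and $d(p)\ge s/4$.

The functions $\psi_i=d_i/d$ sum to one, and $\psi_i$ vanishes on $V_i$. In particular, the $S_i$ cover the grid. For neighboring points,

$$
|\psi_i(p)-\psi_i(q)|\le4/d(p)\le16/s.
$$

Regard $\psi_i$ as a diagonal matrix. The commutator $A^T\psi_i-\psi_iA^T$ has at most 27 nonzeros in each row and column, each of magnitude at most $16/s$. Its norm is at most $432/s$.

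Given $x$, write $x=A^Ty$ and put $x_i=A^T\psi_iy$. Then $x_i\in\operatorname{range}(A_i)$, $\sum_ix_i=x$, and $\|x_i\|\le(1+432\kappa/s)\|x\|$. Consequently

$$
\|x\|^2=\sum_ix_i^TP_ix\le\sqrt3\,(1+432\kappa/s)\,\|x\|\Big(\sum_ix^TP_ix\Big)^{1/2}.
$$

This is the lower bound. The upper bound holds because $P_i\preceq I$. $\square$

**3.2. Marching.** Let $K$ have order $\nu>w$, with $k_{ij}=0$ for $j>i+w$ and with every $k_{i,i+w}\ne0$. Split off the first $w$ unknowns and the last $w$ equations of a system with this matrix:

$$
\begin{bmatrix}K_{11}&T\\K_{21}&K_{22}\end{bmatrix}
\begin{bmatrix}z\\v\end{bmatrix}=
\begin{bmatrix}f_1\\f_2\end{bmatrix}.
$$

The block $T$ is lower triangular and nonsingular. The system is equivalent to

$$
Hz=g,\qquad v=T^{-1}(f_1-K_{11}z), \tag{7}
$$

where $H=K_{21}-K_{22}T^{-1}K_{11}$ and $g=f_2-K_{22}T^{-1}f_1$. A substitution with $T$ is called a *march*. This is the classical marching reduction [2], and it has the following properties.

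FACT 3.2. *Suppose that $K$ is nonsingular and has $O(\nu)$ nonzeros. Then $H^{-1}$ exists and is a submatrix of $K^{-1}$. Forming $g$, recovering $v$, and multiplying by $H$ or $H^T$ each take $O(\nu)$ operations. After $O(\nu w+w^3)$ operations of preprocessing, a system with $K$ can be solved in $O(\nu+w^2)$ operations. The storage is $O(\nu+w^2)$ throughout.*

*Proof.* We have $\det K=\pm\det T\det H$. Taking $f_1=0$ in (7) identifies $H^{-1}$ as a block of $K^{-1}$. Each of the listed operations consists of sparse products and one substitution with $T$ or $T^T$. For the preprocessing, form $H$ one column at a time and invert it. $\square$

Marching normally relies on couplings supplied by the differential equation. Here they are inserted artificially. Let $Z$ denote the matrix with ones in the positions $(i,i+w)$ and zeros elsewhere.

Number $S_i$ tube by tube, and within a tube by increasing third coordinate. The matrix $G_i=A_i^TA_i$ has at most 125 nonzeros in a row, all at distance less than $w=27s^2$ from the diagonal. It is a principal submatrix of $AA^T$, so $G_i\succeq\kappa^{-2}I$. Define

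$$
\tilde G_i=G_i+\frac{1}{4\kappa^2}(Z+Z^T).
$$

Then

$$
\tfrac12G_i\preceq\tilde G_i\preceq\tfrac32G_i, \tag{8}
$$

and Fact 3.2 applies to $\tilde G_i$. If its order is at most $w$, it is simply inverted.

The perturbation couples tubes that were independent, and this is the source of the saving. One march now passes through all of them, so they share a single dense matrix of order $w$. The effect is similar to Montgomery's simultaneous inversion of many numbers [13].

**3.3. CG Acceleration.** Let $R_i$ denote restriction to $S_i$. The method is CG applied to $AA^Ty=b$, started at $y_0=0$, with the preconditioner

$$
\tilde C=\sum_{i=1}^3R_i^T\tilde G_i^{-1}R_i.
$$

The approximate solutions are $x_k=A^Ty_k$. The perturbation enters only the preconditioner and does not change the solution.

THEOREM 3.3. *Suppose that (6) holds and that $2\le s\le N^{1/4}+2$. In exact arithmetic the method needs $O(Ns^2)$ operations of preprocessing, $O(N)$ operations per iteration, and $O(N)$ storage. It gives $\|x_k-x^*\|\le\delta\|x^*\|$ after $O((1+\kappa/s)\log(2/\delta))$ iterations.*

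*Proof.* The costs follow from Fact 3.2, since $w^2=O(N)$. The matrix $\tilde CAA^T$ is similar to

$$
A^T\tilde CA=\sum_iA_i\tilde G_i^{-1}A_i^T.
$$

By (8), this lies between $\frac23\sum_iP_i$ and $2\sum_iP_i$. Theorem 3.1 bounds its condition number by $\chi=27(1+432\kappa/s)^2$.

The $AA^T$-norm of the error in $y_k$ equals $\|x_k-x^*\|$. The standard CG estimate therefore gives

$$
\|x_k-x^*\|\le2\left(\frac{\sqrt\chi-1}{\sqrt\chi+1}\right)^k\|x^*\|. \qquad\square
$$

Like V-RP, the iteration minimizes the error in the 2-norm. Balancing the preprocessing against the iterations gives the first main result.

COROLLARY 3.4. *In exact arithmetic, a grid system satisfying (6) can be solved to relative error $\delta$ with $O(N)$ storage and*

$$
O\big(N(\kappa^{2/3}+\kappa N^{-1/4})\log(2/\delta)\big)
$$

*operations. For $\kappa\le N^{3/4}$ this is $O(N\kappa^{2/3}\log(2/\delta))$.*

*Proof.* Take $s=1+\lceil\min(\kappa^{1/3},N^{1/4})\rceil$ in Theorem 3.3. $\square$

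For $\kappa=O(n)$ the cost per digit falls from $N^{4/3}$ to $N^{11/9}$. For $\kappa=O(n^2)$ it falls from $N^{5/3}$ to $N^{13/9}$.

**3.4. Very Large Condition Numbers.** Marching can also be applied to the whole grid. For seven point matrices with nonzero couplings in one direction, the next bound is an immediate combination of classical marching with CG. The artificial coupling removes that hypothesis.

THEOREM 3.5. *In exact arithmetic, a grid system satisfying (6) can be solved to relative error $\delta$ with $O(N)$ storage and $O(N^{5/3})$ operations. Consequently $O(N\kappa^{8/11}\log(2/\delta))$ operations and $O(N)$ storage suffice for every $\kappa\ge1$.*

*Proof.* Use the lexicographic ordering, and take $w=n^2+n+2$ and $K=A+\epsilon Z$ with $\epsilon=\delta/(2\kappa)$. Then $\|K^{-1}\|\le2\kappa$, and

$$
\|K^{-1}b-x^*\|=\epsilon\|K^{-1}Zx^*\|\le\delta\|x^*\|.
$$

Solve $Hz=g$ in (7) by CG on its normal equations, without forming $H$. This terminates in at most $w$ steps of $O(N)$ operations each.

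For the last statement, use Corollary 3.4 when $\kappa\le N^{11/12}$, since then $\kappa N^{-1/4}\le\kappa^{8/11}$. Otherwise $N^{2/3}\le\kappa^{8/11}$ and the first statement applies. $\square$

**4. Finite Precision.** A march can amplify rounding errors exponentially in its length, so the methods of Section 3 are not floating point algorithms. This section carries out the march in integers and counts every bit. Two changes make that affordable. The explicit reduction of V-RP shortens the march. The digits of a long vector are then treated as the columns of a matrix, which permits fast matrix multiplication.

Fix a constant $c\ge1$. The data are assumed to satisfy

$$
A\text{ and }b\text{ are integral},\qquad |a_{pq}|,\ |b_p|,\ \|A^{-1}\|\le N^c. \tag{9}
$$

Fix also $\omega\in(2,3]$ such that integer matrices of order $k\le N$ with $O(\log N)$-bit entries can be multiplied in $\tilde O(k^\omega)$ bit operations. The value $\omega=2.372$ is admissible [1]. Implied constants may depend on $c$ and on the multiplication algorithm.

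After padding $A$ with an identity block, we may assume that $n=\sigma^3$, where $\sigma\ge4$ is a power of two. Thus $N=\sigma^9$.

**4.1. The Reduced System.** Put $G=AA^T$. Both $\|G\|$ and $\|G^{-1}\|$ are $N^{O(1)}$, and $G$ couples only points at distance at most 2.

Divide the grid into cubical *cells* of side $\sigma$. Let $\Gamma$ consist of the points with some coordinate congruent to 0 or 1 modulo $\sigma$. There are $\sigma^6$ cells, and each contains the same number of points of $\Gamma$, at most $6\sigma^2$.

Let $A_1^T$ contain the rows outside $\Gamma$, and $A_2^T$ the remaining rows. Eliminating the first block from $Gy=b$ leaves

$$
Sy_2=f,\qquad S=A_2^T(I-P_1)A_2,\qquad f=b_2-A_2^TA_1(A_1^TA_1)^{-1}b_1. \tag{10}
$$

Up to the normalization of $A_2$, this is the reduced matrix of V-RP with two block rows. It is a Schur complement of $G$, so its eigenvalues lie between the extreme eigenvalues of $G$.

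The matrix $S$ has too many entries to store. The rows of a cell will be regenerated whenever they are needed, by nested dissection with Newton iteration for the pivot blocks, as in Pan and Reif [14].

FACT 4.1. *For every constant $c'$ there are an integer $q=O(\log N)$ and a matrix $\hat S$ with entries in $2^{-q}\mathbb Z$ such that $\|\hat S-S\|\le N^{-c'}$. This matrix couples only cells that touch. The rows belonging to any one cell can be generated deterministically from $A$ in $\tilde O(\sigma^{2\omega})$ bit operations.*

*Proof.* First consider a positive definite fixed point matrix $B$ of order $k\le N$, with $O(\log N)$-bit entries and with $\|B\|,\|B^{-1}\|=N^{O(1)}$. Start Newton's iteration $X\leftarrow X(2I-BX)$ at a multiple of $I$ for which $\|I-BX\|\le1-N^{-O(1)}$.

Each step squares $I-BX$, apart from a rounding term that can be made smaller than any fixed power of $1/N$ with $O(\log N)$-bit numbers. The iterates remain polynomially bounded. Hence $O(\log N)$ steps give $B^{-1}$ to any fixed inverse polynomial accuracy, in $\tilde O(k^\omega)$ bit operations.

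For $1\le j\le J=\log_2\sigma$, let $\Gamma_j$ be the set of points with some coordinate congruent to 0 or 1 modulo $2^j$. Let $G^{(j)}$ be the Schur complement of $G$ onto $\Gamma_j$. Then $G^{(1)}=G$ and $G^{(J)}=S$.

The complement of $\Gamma_{j+1}$ consists of boxes at mutual distance at least 3. Each box contains $O(4^j)$ points of $\Gamma_j$. In $G^{(j)}$ these are coupled only to one another and to the $O(4^j)$ points of $\Gamma_{j+1}$ within distance 2 of the box.

Starting from $\hat G^{(1)}=G$, eliminate these groups separately. Use Newton's iteration for each pivot block, and symmetrize and round each update. This gives matrices $\hat G^{(j)}$ with the same coupling structure.

For any prescribed inverse polynomial $\eta<1/(2J)$, the precision can be chosen so that the errors committed in one stage have total norm at most $\eta\lambda_{\min}(G)$. The quadratic form of a Schur complement is a minimum over the eliminated variables. Taking Schur complements therefore preserves the order $\preceq$ and commutes with positive scaling. By induction,

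$$
(1-j\eta)G^{(j)}\preceq\hat G^{(j)}\preceq(1+j\eta)G^{(j)}.
$$

This keeps every pivot block polynomially conditioned. For small enough $\eta$ it also gives the required accuracy of $\hat S=\hat G^{(J)}$.

The update from a box depends only on $G$ and on the smaller boxes inside it. It affects only points within distance 2 of the box, and these lie in mutually touching cells. The rows of one cell thus require the boxes of $O(1)$ cells. Their cost is

$$
\sum_{j<J}(\sigma/2^j)^3\,\tilde O(4^{j\omega})=\tilde O(\sigma^{2\omega}). \qquad\square
$$

The matrix $A_1^TA_1$ is block diagonal, with one block of order less than $\sigma^3$ for each cell. Invert these blocks one at a time by Newton's iteration, using ordinary multiplication. This gives a fixed point vector $\hat f$ with $\|\hat f-f\|\le N^{-c'}$. The same procedure recovers $y_1$ from $y_2$ at the end. Both tasks take $\tilde O(\sigma^{15})$ bit operations and $O(\sigma^6)$ words of workspace.

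Increase $q$ if necessary, so that $2^q\hat f$ is integral and $2^{-q}\le N^{-c'}$.

**4.2. Marching in Integers.** Group the cells into $L=\sigma^2$ layers according to the third coordinate. Each layer contains the same number $F\le6\sigma^6$ of points of $\Gamma$, and $\hat S$ is block tridiagonal in the layers. Take $w=2F$ and consider the integer system

$$
K\hat y=2^q\hat f,\qquad K=2^q\hat S+Z. \tag{11}
$$

We have $\|2^{-q}K-S\|\le2N^{-c'}$. For $c'$ large enough, $\|K^{-1}\|\le1$, and $\|\hat y-y_2\|$ is smaller than any prescribed fixed power of $1/N$.

Apply (7) to (11). The triangular block $T$ has unit diagonal, so $H$ and $g$ are integral. Fact 3.2 identifies $H^{-1}$ as a submatrix of $K^{-1}$ by an argument that does not use sparsity, so $\|H^{-1}\|\le1$. The march computes the layers by

$$
\hat y^{(j+2)}=2^q\hat f^{(j)}-(2^q\hat S\hat y)^{(j)},\qquad j=1,\dots,L-2. \tag{12}
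$$

Each step adds $O(\log N)$ bits to the entries. There is therefore an integer $\beta=O(L\log N)$ such that

$$
\|H\|,\ \|g\|,\ w\le2^\beta,\qquad (1+\|T^{-1}K_{11}\|)\,2^{-\beta}\le N^{-c'}. \tag{13}
$$

FACT 4.2. *A march from a starting vector with $O(\beta)$-bit entries can be carried out exactly in $\tilde O(\sigma^{6+2\omega})$ bit operations and $\tilde O(\sigma^8)$ bits of workspace. The same bounds hold for forming $g$ and for multiplying such a vector by $H$.*

*Proof.* Only a constant number of layers is held at a time. These occupy $O(F\beta)=\tilde O(\sigma^8)$ bits.

For each cell in turn, generate its rows of $2^q\hat S$ by Fact 4.1. They form a matrix with $O(\sigma^2)$ rows, $O(\sigma^2)$ nonzero columns, and $O(\log N)$-bit entries. It must be multiplied by a vector whose entries have $O(L\log N)$ bits.

Cut those entries into $O(L)=O(\sigma^2)$ signed digits of $O(\log N)$ bits, and let each digit position form one column. The product becomes a multiplication of matrices of order $O(\sigma^2)$, followed by carry propagation. This costs $\tilde O(\sigma^{2\omega})$ bit operations, and no more than that many bits of workspace.

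There are $\sigma^6$ cells. The residual of the last two layers, computed in the same way, gives $g$ or the product with $H$. $\square$

**4.3. The Small System.** It remains to solve $Hz=g$ with a nearly linear number of products and without lengthening the vectors. That this is possible is Kelner's discovery [9]. To our knowledge, the device used below of perturbing the matrix so that Dixon's lifting [5] needs no modular inverse is also his. Keeping only leading digits of an exact solution to save storage is a theme of [12]. We prove the form needed here and claim no originality for these ideas.

FACT 4.3. *Let $H$ be an integer matrix of order $w$ and $g$ an integer vector, with $\|H^{-1}\|\le1$ and $\|H\|,\|g\|,w\le2^\beta$ for an integer $\beta\ge1$. A randomized algorithm returns a fixed point vector $z$ with $O(\beta)$-bit entries that satisfies $\|z-H^{-1}g\|\le2^{-\beta}$ with probability at least $1/2$. It uses $O(w)$ products of $H$ with integer vectors having $O(\beta)$-bit entries. Up to powers of $\log(w\beta)$, it uses $O(w^2\beta)$ further bit operations and $O(w\beta)$ bits of storage.*

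*Proof.* Put $R=2^{2\beta+2}$, $M=I+RH$, and $u=M^{-1}g$. Then $\|u\|\le\|g\|/(R-1)\le2^{-\beta-1}$. Since $H^{-1}g-Ru=H^{-1}u$, it suffices to find $Ru$ to within $2^{-\beta-1}$.

Define

$$
r_0=g,\qquad d_k=r_k\bmod R,\qquad r_{k+1}=(r_k-d_k)/R-Hd_k, \tag{14}
$$

with the entries of $d_k$ in $[0,R)$. These are integer vectors, and

$$
\|r_{k+1}\|_\infty\le\|r_k\|_\infty/R+1+2^\beta\sqrt w\,R.
$$

Their entries thus have $O(\beta)$ bits. From $r_k=Md_k+Rr_{k+1}$ we obtain $g\equiv MU_t\pmod{R^t}$, where $U_t=\sum_{k<t}d_kR^k$.

Let $\Delta$ be the least common denominator of the entries of $u$, and put $a=\Delta u$. The integer $\Delta$ divides $\det M$, which is odd and has magnitude at most $R^{2w}$. As $M$ is invertible modulo $R^t$,

$$
a\equiv\Delta U_t\pmod{R^t}. \tag{15}
$$

The recurrence (14) is run twice, and $U_t$ is never stored.

The first run finds $\Delta$. Choose $\lceil\log_2(8w(\beta+1))\rceil$ independent uniform vectors $v\in\{0,1\}^w$. Run (14) for $t=4w+1$ steps, keeping only the scalars $v^Td_k$.

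The fraction $v^Tu$ has an odd denominator at most $R^{2w}$ and a numerator of magnitude at most $wR^{2w}$. By (15), its residue modulo $R^t$ is known. A fraction is determined by its residue when the modulus exceeds twice the product of the bounds on its numerator and denominator, and it can then be recovered in time nearly linear in the length of the modulus [19]. This condition holds because $R>2w$.

Take the least common multiple of the recovered denominators. It always divides $\Delta$. If a prime $\ell$ divides $\Delta$, then some entry of $a$ is not divisible by $\ell$, so $\ell\nmid v^Ta$ with probability at least $1/2$. In that event the denominator of $v^Tu$ contains the full power of $\ell$ in $\Delta$. There are at most $4w(\beta+1)$ such primes. The common multiple therefore equals $\Delta$ with probability at least $1/2$. The second run uses it in place of $\Delta$, and we assume that the two are equal.

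The second run finds the leading digits of $a$. Let $t$ be least with $R^t\ge4\Delta$. Then $t\le2w+1$, $R^t/\Delta\le4R$, and $\|a/R^t\|_\infty\le1/4$. By (15),

$$
a/R^t\equiv\sum_{k<t}\theta_kd_k\pmod 1,
$$

where $\theta_k$ is the fractional part of $\Delta R^{k-t}$. Truncate each $\theta_k$ to $6\log_2R$ binary places, which are read directly from the binary expansion of $\Delta$. Accumulate the sum modulo one as the $d_k$ are generated.

The error in each entry is at most $tR^{-5}<1/4$. The representative in $[-1/2,1/2)$ is therefore within $tR^{-5}$ of the corresponding entry of $a/R^t$. Multiplication by $R^{t+1}/\Delta\le4R^2$ gives $Ru$ with error at most

$$
4\sqrt w\,tR^{-3}\le3R^{-2}\le2^{-\beta-2}.
$$

Carrying out this last multiplication to $O(\beta)$ bits adds at most $2^{-\beta-2}$.

Apart from its product with $H$, each of the $O(w)$ steps costs $O(w\beta)$ bit operations up to logarithmic factors. The stored data are a few vectors and logarithmically many numbers of $O(w\beta)$ bits. $\square$

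**4.4. The Complete Algorithm.** The parts are assembled as follows.

1. Compute $\hat f$, and compute $g$ by one march.
2. Solve $Hz=g$ by Fact 4.3, forming the products with $H$ by Fact 4.2.
3. March from $z$, storing each layer rounded to $O(\log N)$ binary places. The march itself continues with the unrounded values.
4. Recover $y_1$ cell by cell, and set $x=A^Ty$.
5. Accept $x$ if $\|b-Ax\|\le N^{-2c}$. Otherwise return to step 2.

An attempt is abandoned in step 3 if an entry exceeds the polynomial bound that (9) implies for a correct solution.

THEOREM 4.4. *Let $A$ be a grid matrix and suppose that (9) holds. The algorithm returns $x$ with $\|x-A^{-1}b\|\le N^{-c}$. It uses $O(N\log N)$ bits of storage and an expected*

$$
\tilde O\big(N^{(12+2\omega)/9}\big)
$$

*bit operations. The exponent is less than 2 for every $\omega<3$, and for $\omega=2.372$ the cost is $O(N^{1.861})$.*

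*Proof.* An accepted vector has the stated accuracy by (9). Suppose that step 2 succeeds. By (13), the march from $z$ gives the solution of (11) to within $N^{-c'}$.

Every remaining error, in $\hat S$, in $\hat f$, from the term $Z$, or from rounding, can be made $O(N^{-c'})$. These errors reach the final residual through matrices of norm $N^{O(1)}$, with exponents independent of $c'$. For a sufficiently large constant $c'$, step 5 therefore accepts. The expected number of attempts is at most two.

An attempt uses $O(w)=O(\sigma^6)$ marches. By Fact 4.2 they cost $\tilde O(\sigma^{12+2\omega})$ bit operations. The other work in Fact 4.3 is $\tilde O(w^2\beta)=\tilde O(\sigma^{14})$, and the cell inversions in steps 1 and 4 cost $\tilde O(\sigma^{15})$. Both are smaller.

The workspace is $\tilde O(\sigma^8)$ bits. The input and the stored fixed point vectors occupy $O(N\log N)$ bits. Substituting $N=\sigma^9$ completes the proof. $\square$

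**5. Discussion and Summary.** Bramley and Sameh chose thin blocks because their Cholesky factors fit in a few vectors. Theorem 2.1 shows that this restriction on the factors rules out an asymptotic improvement of the worst case condition number, however the rows are grouped. The restriction on storage alone does not. Tubes of width proportional to $s$ divide the iteration bound by $s$, and an artificial coupling allows all of the tubes in a block row to be treated by two marches and one small dense matrix. In exact arithmetic this lowers the exponent of $\kappa$ from $1$ to $2/3$ for $\kappa\le N^{3/4}$, and to at most $8/11$ for every $\kappa$.

In finite precision, the reduction used in V-RP makes the march short enough that its long numbers can be handled by fast matrix multiplication. Polynomially conditioned grid systems with polynomially bounded integer data can then be solved in subquadratic time, using no more than a constant multiple of the storage allotted to the input.

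These are complexity results. No numerical tests or parallel implementations are reported, and no practical advantage over existing codes is claimed. Theorem 4.4 is slower than fast nested dissection when $N^{4/3}$ words are available, and it improves on the normal equations only for large $\kappa$. We have not obtained a finite precision counterpart of Corollary 3.4. Whether every three dimensional grid system can be solved in $\tilde O(N\kappa^{\alpha})$ bit operations for some $\alpha<1$ remains open.
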